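# Estimating the AUC of an Arbitrary Linear Classifier from Its Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed before the area under the ROC curve (AUC) of every linear classification rule can be estimated from its own training set, for Gaussian classes with a common covariance in dimension $P$. If the covariance is unknown, accuracy $\varepsilon$ with failure probability $\delta$ takes $\Theta((P+\log(1/\delta))/\varepsilon^2)$ samples. If it is known and the class separation is bounded, the answer for fixed $\varepsilon$ is $\Theta(\min\{P+\log(1/\delta),\ \delta^{-2}\log^2(1/\delta)\})$, which stays bounded as $P\to\infty$. The estimator is explicit, treats the rule as a black box, and needs no stability assumption. No such dimension-free guarantee exists for the classification error. For known covariance, we bound the exponent of $\varepsilon$ but do not determine it.

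## 1. INTRODUCTION

A linear classification rule turns a training set in $\mathbb R^P$ into a weight vector and an intercept. One then wants to know how accurate this particular classifier is. When data are scarce, all samples are used for training, and the accuracy has to be inferred from the same samples.

The usual tool is cross-validation [1]. It evaluates classifiers trained on subsets of the data, so its guarantees depend on the stability of the rule. Precise analyses exist for specific rules, such as linear discriminant analysis [2] and convex penalized fitting [3]. For Gaussian classes, one can also insert the sample moments into the formula for the AUC. This works for every rule, but its guarantee requires more samples than dimensions.

Gastpar, Nachum, Shafer and Weinberger [4, 5] observed that such an estimator is equivalent to a tight generalization bound, and asked for which algorithms and families of distributions one exists. Their impossibility results for a known algorithm use noiseless labels on discrete domains. They leave open the classical case of linear rules and overlapping Gaussian classes.

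Recently, Feldman, Kale, Raman, Talwar and Tewari [6] studied the estimation of probabilities of data-dependent events in general. Feldman, Kale, Majid and Talwar [7] constructed estimators that combine sample amplification [8] with an online update stopped at a random round. Amplifying a Gaussian sample with unrestricted mean already requires of order $\sqrt P$ observations [8]. To our knowledge, neither a dimension-free guarantee nor a matching lower bound was known for the AUC in the Gaussian model.

In this paper, we show that the answer depends on whether the covariance is known. If it is unknown, the plug-in estimator has the optimal worst-case sample complexity, even among estimators that know the rule. If it is known and the separation is bounded, the AUC of every rule can be estimated in any dimension. With $n\le P$ samples per class, the optimal failure probability at fixed accuracy is then of order $(\log n)/\sqrt n$.

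Our estimator is a Euclidean counterpart of the scheme in [7], built on the Gaussian data splitting used in [9]. The lower bounds use the device of Bayesian accuracy estimation [10, 11]: given the training set, the classifier is fixed and its accuracy has a posterior distribution. Codes that make a posterior ambiguous appear in [5, 12]. We construct such codes under Gaussian noise by random coding with the information density, as in [13].

## 2. MINIMAX AUC ESTIMATION

The training set $S$ contains $n\ge2$ independent samples from each of $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$, with $\Sigma$ invertible. A *rule* is any measurable map from $S$ to a weight vector $w\neq0$ and an intercept $b$. The difference between the scores of two test points, one from each class, is Gaussian. Hence

$$
\mathrm{AUC}(w)=\Phi\left(\frac{w^T(\mu_2-\mu_1)}{\sqrt{2w^T\Sigma w}}\right),\tag{1}
$$

where $\Phi$ is the standard normal distribution function.

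We consider two models. In $\mathcal U$, all parameters are unknown. In $\mathcal K_\Delta$, the covariance is known and $\|\Sigma^{-1/2}(\mu_2-\mu_1)\|\le\Delta$ for a given $\Delta\in[1,\infty]$. By whitening, we take $\Sigma=I$ in $\mathcal K_\Delta$.

**Definition 1.** The *minimax failure probability* of a model $\mathcal M$ is

$$
\delta_n(\mathcal M,\varepsilon)=\sup_{\text{rules}}\ \inf_{\hat A}\ \sup_{(\mu_1,\mu_2,\Sigma)\in\mathcal M}\Pr\left(|\hat A(S)-\mathrm{AUC}(w(S))|>\varepsilon\right).
$$

The estimator $\hat A$ may be randomized and may depend on the rule.

Throughout, $c$ and $C$ denote positive absolute constants, and

$$
r=\varepsilon\sqrt n,\qquad m=\min\{P,n\Delta^2\},\qquad
\psi(x)=\begin{cases}x\log(e/x),&0<x\le1,\\ 1,&x>1.\end{cases}
$$

The function $\psi$ is nondecreasing and concave, so $\psi(ax)\ge a\psi(x)$ for $0<a\le1$.

We use one result on random matrices [14]. If an $N\times p$ matrix with $N\ge p$ has independent standard normal entries, then with probability at least $1-2e^{-t^2/2}$ all its singular values lie in

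$$
[\sqrt N-\sqrt p-t,\ \sqrt N+\sqrt p+t].\tag{2}
$$

### 2.1. An Estimator for Known Covariance

Let $\hat\mu_1,\hat\mu_2$ be the sample means, and put

$$
X=\sqrt{n/2}\,(\hat\mu_2-\hat\mu_1),\qquad \theta=\sqrt{n/2}\,(\mu_2-\mu_1).
$$

Then $X=\theta+Z$ with $Z\sim N(0,I)$. The sum $\hat\mu_1+\hat\mu_2$ and the within-class residuals are independent of $X$, and together with $X$ they determine $S$. We condition on them.

Let $u(x)$ be the normalized weight vector that the rule returns when $X$ is replaced by $x$. The AUC equals $\Phi(u(X)^T\theta/\sqrt n)$, so it suffices to estimate $u(X)^T\theta$ within $r$.

The construction has two variants.

- **(B)** If $m<P$, let $a=\sqrt{1-h}$ and let $\Pi_x$ be the projection onto the ball of radius $\sqrt m$ centered at $0$. This ball contains $\theta$.
- **(D)** If $m=P$, let $a=1$ and let $\Pi_x$ be the projection onto the ball of radius $2\sqrt m$ centered at $x$.

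Here $h\in(0,1)$ is a parameter. With an independent $\xi\sim N(0,I)$, we split a vector $x$ into

$$
x'=a\left(x+\sqrt{\tfrac{h}{1-h}}\,\xi\right),\qquad x''=x-\sqrt{\tfrac{1-h}{h}}\,\xi .\tag{3}
$$

The next lemma shows that $X''$ can serve as test data, while $X'$ has almost the law of $X$.

**Lemma 1.** *The vectors $X'$ and $X''$ are independent, and $X''\sim N(\theta,I/h)$. If $h\le1/(4\sqrt m)$, then every function $f$, possibly with an independent random seed, satisfies*

$$
|Ef(X')-Ef(X)|\le h\sqrt{2m\,Ef(X)^2}.
$$

*Proof.* The two vectors are jointly Gaussian and uncorrelated, and $X''$ has the stated mean and covariance.

In (B), we have $X'\sim N(a\theta,I)$. Its chi-square divergence from $N(\theta,I)$ is $\exp((1-a)^2\|\theta\|^2)-1$, and $1-a\le h$.

In (D), we have $X'\sim N(\theta,I/(1-h))$. The divergence is $(1-s^2)^{-m/2}-1$ with $s=h/(1-h)$. Since $h\le1/4$, we have $-\log(1-s^2)\le s^2/(1-s^2)\le2h^2$.

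In both cases the divergence is at most $e^{mh^2}-1\le2mh^2$. The Cauchy–Schwarz inequality gives the claim. ∎

We now define randomized estimates $V_t(x)$ of $\theta$. Let $V_0(x)$ be the center of the ball that defines $\Pi_x$. To compute $V_{t+1}(x)$, split $x$ by Eq. (3) and compute $v=V_t(x')$ with fresh randomness. Then set

$$
g=u(x')^T(x''-v),\qquad V_{t+1}(x)=\Pi_x\big(v+g\,\mathbf 1\{|g|>r/2\}\,u(x')\big).\tag{4}
$$

Thus we retrain on $x'$ and correct $v$ along the new classifier whenever the test data reveal a large discrepancy. With $\tau$ uniform on $\{0,\dots,T-1\}$, the final estimate is

$$
\hat A=\Phi\big(u(X)^TV_\tau(X)/\sqrt n\big).\tag{5}
$$

**Proposition 1.** *For all $n$, $P$, $\Delta$ and $\varepsilon$,*

$$
\delta_n(\mathcal K_\Delta,\varepsilon)\le C\,\psi\big(m^{3/2}/r^4\big).
$$

*The estimator of Eq. (5) attains this bound with at most $\lceil r^2/\sqrt m\rceil$ calls to the rule.*

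*Proof.* Put

$$
\gamma=m^{3/2}/r^4,\qquad \ell=\log(1/\gamma),\qquad h=64\ell/r^2,\qquad T=\lceil r^2/\sqrt m\rceil .
$$

We may assume that $\gamma$ is below a small absolute constant, since otherwise the bound is trivial. Then $\ell\ge1$ and $h\sqrt m\le64\ell\sqrt\gamma\le1/4$.

In variant (D) with $r^2>2m$, we take $T=1$ instead. Chebyshev's inequality then bounds the failure probability by $\Pr(\|Z\|>r)\le8m/r^4\le8\gamma$. We exclude this case from now on.

Define

$$
e_t(x)=u(x)^T(\theta-V_t(x)),\qquad
f_t(x)=\|V_t(x)-\theta\|^2-\tfrac{r^2}{2}\mathbf 1\{|e_t(x)|>r\},
$$

and let $K_t=E\|V_t(X)-\theta\|^2$ and $p_t=\Pr(|e_t(X)|>r)$.

Consider Eq. (4) at $x=X$. We have $g=e+\zeta$, where $e=e_t(X')$ and $\zeta=u(X')^T(X''-\theta)$. By Lemma 1, $\zeta\sim N(0,1/h)$. A correction changes the squared distance to $\theta$ by $\zeta^2-e^2$.

Suppose that $|\zeta|\le r/4$. A correction then occurs only if $|e|>r/4$, so it cannot increase the distance. If $|e|>r$, a correction does occur and reduces the squared distance by at least $r^2/2$. If instead $|\zeta|>r/4$, the increase is at most $\zeta^2$, and $r^2/2\le8\zeta^2$. The vector $\tilde v$ before projection therefore satisfies

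$$
\|\tilde v-\theta\|^2\le f_t(X')+9\zeta^2\,\mathbf 1\{|\zeta|>r/4\}.\tag{6}
$$

Since $\Pr(|\zeta|>r/4)\le2\gamma^2$, the Cauchy–Schwarz inequality bounds the mean of the last term by $9\sqrt6\,\gamma/h\le\gamma r^2$.

The projection can increase the distance to $\theta$ only in variant (D), and only if $\|Z\|^2>4m$. On this event, the squared distance after projection is at most

$$
4\|Z\|^2\le\frac{16}{9m}\big(\|Z\|^2-m\big)^2 .
$$

Its contribution to the expectation is thus at most $4$. As $r^2\le2m$ in (D), we have $4\le8\gamma r^2$.

Next, $0\le f_t(X)\le\|V_t(X)-\theta\|^2\le(2\sqrt m+\|Z\|)^2$ in (D), and $0\le f_t(X)\le4m$ in (B). In both cases $Ef_t(X)^2\le128m^2$. Lemma 1 gives

$$
Ef_t(X')\le K_t-\tfrac{r^2}{2}p_t+16hm^{3/2}=K_t-\tfrac{r^2}{2}p_t+1024\,\ell\gamma r^2 .
$$

Combining these bounds with Eq. (6), we obtain

$$
K_{t+1}\le K_t-\tfrac{r^2}{2}p_t+(1024\,\ell+9)\gamma r^2 .
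$$

We sum over $t<T$ and use $K_0\le m$ and $K_T\ge0$. The failure probability is at most

$$
\frac1T\sum_{t<T}p_t\le\frac{2m}{r^2T}+(2048\,\ell+18)\gamma\le C\psi(\gamma).\qquad∎
$$

### 2.2. Ambiguous Posterior Distributions

For the lower bounds, we need a prior whose posterior hesitates between two values of the AUC. We construct it in the linear model

$$
Y=A\beta+Z,\qquad \beta\in\mathbb R^p,\qquad Z\sim N(0,I),\qquad \|A\|_{\rm op}\le2 .
$$

Under the prior $\nu=N(0,I_p)$, let $q$ be the density of $Y$. The posterior $\nu_y$ is Gaussian, with some mean $\bar\beta(y)$ and precision $H=I+A^TA$. Its density $L(\beta,y)$ with respect to $\nu$ satisfies

$$
\log L=\tfrac12\log\det H+\tfrac12\|\beta\|^2-\tfrac12(\beta-\bar\beta)^TH(\beta-\bar\beta).\tag{7}
$$

When $\beta\sim\nu$ generates $Y$, both quadratic forms are $\chi^2_p$. Hence $\log L$ has mean $\frac12\log\det H$ and variance at most $2p$.

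Call $(\beta,y)$ *regular* if $\|\beta\|\le2\sqrt p$ and $\|\beta-\bar\beta(y)\|\ge\sqrt p/4$. Since $H\preceq5I$, the pair $(\beta,Y)$ is regular with probability tending to one as $p\to\infty$, uniformly in $A$.

Now fix a finite set $\mathcal J$ of nonnegative integers. Draw $J$ uniformly from $\mathcal J$, put $M=2^J$, and draw a codebook $\beta_1,\dots,\beta_M$ independently from $\nu$. Our prior is

$$
\pi=\frac12\nu+\frac1{2M}\sum_{j=1}^M\delta_{\beta_j}.
$$

Write $\lambda_j=L(\beta_j,y)/M$. Under $\pi$, the density of $Y$ and the posterior are, respectively,

$$
\frac{q(y)}2\Big(1+\sum_j\lambda_j\Big)
\qquad\text{and}\qquad
\frac{\nu_y+\sum_j\lambda_j\delta_{\beta_j}}{1+\sum_j\lambda_j}.\tag{8}
$$

Define the *ambiguity* $\alpha(y)$ as the maximum of $\min\{\lambda_j,4\}$ over the indices $j$ for which $(\beta_j,y)$ is regular. We set $\alpha(y)=0$ if there is no such index or if $\sum_j\lambda_j>10$.

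If $\alpha>0$, let $\hat\beta$ be a maximizing codeword and let $v$ be the unit vector along $\hat\beta-\bar\beta$. Each of the two events

$$
\beta=\hat\beta\qquad\text{and}\qquad v^T(\hat\beta-\beta)\ge\sqrt p/4\tag{9}
$$

then has posterior probability at least $\alpha/88$. Indeed, the first has probability at least $\alpha/11$. The second holds whenever $v^T(\beta-\bar\beta)\le0$, so it has probability at least $1/22$.

**Lemma 2.** *Let $0<s\le4$, and assume the following.*

*(i) For all $y$ and all $t>0$, we have $\nu_y(t\le L(\cdot,y)<2t)\le s/4$.*

*(ii) When $\beta\sim\nu$ generates $Y$, with probability at least $1/2$ the pair $(\beta,Y)$ is regular and $\lfloor\log_2(L(\beta,Y)/s)\rfloor\in\mathcal J$.*

*Then, over the choice of the codebook and of $Y$ under $\pi$,*

$$
\Pr(\alpha(Y)\ge s)\ge\frac1{32\,s\,|\mathcal J|}.
$$

*Proof.* Fix $y$ and $M$. Let $D$ be the set of $\beta$ such that $(\beta,y)$ is regular and $sM\le L(\beta,y)<2sM$. A change of measure and (i) give

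$$
\frac{\nu_y(D)}{2s}\le M\nu(D)\le\frac{\nu_y(D)}s\le\frac14 .
$$

Let $F_j$ be the event that $\beta_j$ is the only codeword in $D$ and that $\sum_{i\ne j}\lambda_i\le2$. This sum has mean at most one. The union bound and Markov's inequality give

$$
\Pr(F_j)\ge\nu(D)\left(1-\tfrac14-\tfrac12\right).
$$

The events $F_j$ are disjoint. Each implies $\sum_i\lambda_i\le2+2s\le10$ and hence $\alpha(y)\ge s$. Thus $\alpha(y)\ge s$ with probability at least $\nu_y(D)/(8s)$.

By Eq. (8), the density of $Y$ is at least $q/2$ for every codebook. By (ii), the average of $\int q(y)\nu_y(D)\,dy$ over $J$ is at least $1/(2|\mathcal J|)$. Multiplying these factors proves the lemma. ∎

We use $k$ independent copies of this construction, called *blocks*. They share the matrix $A$, and each has its own $J$ and codebook. In each application, the data will carry information about the parameters only through the block observations, so the posterior factorizes.

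The rule selects the block with the largest ambiguity $\alpha^*$ and builds its classifier from the corresponding $\hat\beta$ and $v$. If $\alpha^*=0$, it returns a fixed classifier. Under the assumptions of Lemma 2,

$$
\Pr(\alpha^*\ge s)\ge\frac12\min\left\{1,\frac{k}{32\,s\,|\mathcal J|}\right\}.\tag{10}
$$

Suppose that the values of the AUC on the two events in Eq. (9) differ by more than $2\varepsilon$. Every estimator then fails with posterior probability at least $\alpha^*/88$, even if it knows the codebooks. Its worst-case failure probability on $\mathcal M$ is at least its failure probability under the prior, minus the prior mass outside $\mathcal M$. Choosing the best realization of the codebooks, we get

$$
\delta_n(\mathcal M,\varepsilon)\ge\frac{E\alpha^*}{88}-\Pr(\text{parameters}\notin\mathcal M).\tag{11}
$$

In the last term the block parameters are independent with law $\nu$, because $\pi$ averages to $\nu$.

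### 2.3. A Lower Bound for Known Covariance

**Proposition 2.** *If $1\le r\le c\sqrt{\min\{P,n\}}$, then*

$$
\delta_n(\mathcal K_\Delta,\varepsilon)\ge c\,\psi(m/r^3).
$$

*Proof.* Let $p=\lceil C_0r^2\rceil$ for a large absolute constant $C_0$. If $c$ is small enough, then $4p\le\min\{P,n\}\le m$. Put

$$
k=\big\lfloor\min\{m/(4p),\ \sqrt p/4\}\big\rfloor\ge1,\qquad \kappa=k/\sqrt p .
$$

Take $\mu_1=-\mu_2$, and let $\theta$ consist of $k$ blocks of length $p$ followed by zeros. The blocks of $X$ follow the linear model with $A=I$. The remaining data are independent of them and have a parameter-free law.

The rule returns $v$, placed in the selected block, so its AUC is $\Phi(v^T\beta/\sqrt n)$. Regularity gives $|v^T\hat\beta|\le\sqrt n$. The AUC values on the two events in Eq. (9) therefore differ by at least $\Phi'(2)\sqrt{p/n}/4$. This exceeds $2\varepsilon$ when $C_0$ is large.

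We verify the assumptions of Lemma 2 for $8/\sqrt p\le s\le4$. Here $\nu_y=N(y/2,I/2)$, and $\log L$ equals a function of $y$ minus $Q/4$, where $Q=2\|y-\beta\|^2$. Under $\nu_y$, the variable $Q$ is noncentral chi-square with $p$ degrees of freedom. Its law is a mixture of the laws $\chi^2_{p+2j}$, $j\ge0$, so Stirling's formula bounds its density by $(4\pi(p-2))^{-1/2}$. An interval of length $4\log2$ thus has probability at most $2/\sqrt p$, which proves (i).

By Eq. (7), $\log_2L$ has mean $p/2$ and variance at most $4.2p$. Let $\mathcal J$ be the set of integers within $7\sqrt p$ of $p/2$. For large $p$, Chebyshev's inequality gives (ii), and $|\mathcal J|\le15\sqrt p$.

Since $1/\sqrt p\le\kappa\le1/4$, Eq. (10) yields

$$
E\alpha^*\ge\int_{8\kappa}^4\frac{\kappa}{960\,s}\,ds=\frac{\kappa}{960}\log\frac1{2\kappa}\ge c\,\psi(\kappa).
$$

The parameters leave $\mathcal K_\Delta$ only if $\|\theta\|^2>n\Delta^2/2\ge2kp$. This has probability at most $e^{-kp/8}$, which is negligible compared with $\psi(\kappa)\ge1/\sqrt p$. Finally, $\kappa\ge c\min\{1,m/r^3\}$, and Eq. (11) completes the proof. ∎

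### 2.4. Unknown Covariance

The mean vector has room for about $P/p$ blocks of length $p$. A covariance matrix has room for of order $P$ blocks, each of length proportional to $P$. This is enough to make one of them ambiguous with constant probability.

**Proposition 3.** *(a) If $\varepsilon\le1/2$ and $r\ge2\sqrt P$, then $\delta_n(\mathcal U,\varepsilon)\le3e^{-r^2/8}$.*

*(b) If $\min\{P,n\}\ge C$ and $r\le c\sqrt{\min\{P,n\}}$, then $\delta_n(\mathcal U,\varepsilon)\ge c$. This holds even when both means are known, their Mahalanobis distance is one, and $I/4\preceq\Sigma\preceq4I$.*

*Proof.* Part (a) is the standard plug-in bound. Insert the sample means and the pooled covariance $\hat\Sigma$ into Eq. (1). If the true AUC is $\Phi(z)$, the estimate has the form $\Phi((z+e)/\rho)$, where $\rho^2=w^T\hat\Sigma w/w^T\Sigma w$.

Apply Gaussian concentration and Eq. (2) with $t=r/2$. With probability at least $1-3e^{-r^2/8}$, we have $|e|\le\varepsilon$ and $|\rho-1|\le\varepsilon$ for all $w$. Since $\Phi'\le0.4$ and $|x\Phi'(x)|\le0.25$, the estimation error is at most $0.4\varepsilon+0.25|\log\rho|\le\varepsilon$.

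For (b), let $N=2n$ and $k=p=\lfloor\min\{P,n\}/20\rfloor$. Let $B$ be the $p\times p$ matrix whose rows are the block parameters divided by $\sqrt N$. Take $\mu_1=0$, and let $\mu_2$ be the first coordinate vector. A centered observation is

$$
(z_0,\ z,\ Bz+z',\ z'')\in\mathbb R\times\mathbb R^p\times\mathbb R^p\times\mathbb R^{P-2p-1},
$$

where $z_0,z,z',z''$ are independent and standard normal. The Mahalanobis distance is one. The bounds on $\Sigma$ hold whenever $\|B\|_{\rm op}\le1/2$, and by Eq. (2) this fails with probability at most $2e^{-p/2}$.

Let $A$ be the $N\times p$ matrix whose rows are the observed vectors $z^T/\sqrt N$. Its law does not depend on the parameters. Given $A$, the $N$ observations of the $j$th coordinate of $Bz+z'$ follow the linear model of block $j$.

By Eq. (2), the singular values of $A$ lie in $[1/2,2]$ with probability at least $1/2$. Off this event we set $\alpha^*=0$. On it, the mean of $\log_2L$ lies in $[0.16p,1.17p]$. For large $p$, Lemma 2 therefore applies with $s=4$ and $\mathcal J=\{0,\dots,2p-1\}$, condition (i) being automatic. Eq. (10) gives $E\alpha^*\ge c$.

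If block $j$ is selected, the rule returns

$$
w=\big(1,\ -v-\hat\beta/\sqrt N,\ \mathbf e_j,\ 0\big),
$$

where $\mathbf e_j$ is the $j$th coordinate vector of $\mathbb R^p$. By Eq. (1),

$$
\mathrm{AUC}(w)=\Phi\big((4+2t^2)^{-1/2}\big),\qquad t=\big\|v+(\hat\beta-\beta)/\sqrt N\big\| .
$$

On the first event in Eq. (9) we have $t=1$. On the second we have $t\ge1+\sqrt{p/N}/4$. The AUC decreases in $t$, with slope bounded away from zero on $[1,2]$. The two values therefore differ by more than $2\varepsilon$ when $c$ is small, and Eq. (11) completes the proof. ∎

### 2.5. Classification Error

The AUC depends only on the difference of the class means. The error rate also depends on their midpoint, which $\mathcal K_\Delta$ does not restrict. For $\Sigma=I$ and equal class probabilities, the error rate is

$$
\frac12\Phi\left(\frac{w^T\mu_1+b}{\|w\|}\right)+\frac12\Phi\left(-\frac{w^T\mu_2+b}{\|w\|}\right).
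$$

Let $\delta_n^{\rm err}$ be the quantity of Definition 1 for this target.

**Proposition 4.** *For every $\Delta\ge1$, we have $\delta^{\rm err}_n(\mathcal K_\Delta,\varepsilon)\le C\psi(P^{3/2}/r^4)$. If $1\le r\le c\sqrt{\min\{P,n\}}$, then also $\delta^{\rm err}_n(\mathcal K_\Delta,\varepsilon)\ge c\,\psi(P/r^3)$.*

*Proof.* For the upper bound, apply variant (D) to $X=\sqrt n\,\hat\mu_i$, conditioning on the other class and the residuals. The proof of Proposition 1 estimates $w^T\mu_i/\|w\|$ within $\varepsilon$. A union bound over $i=1,2$ gives the claim.

For the lower bound, choose $p$ and $k$ as in Proposition 2, with $P$ in place of $m$. Let $\theta\in\mathbb R^{P-1}$ contain the blocks, and take

$$
\mu_1=\big(-\tfrac12,\ \theta/\sqrt{2n}\big),\qquad \mu_2=\big(\tfrac12,\ \theta/\sqrt{2n}\big).
$$

These parameters always belong to $\mathcal K_\Delta$. The blocks of $\sqrt{n/2}\,(\hat\mu_1+\hat\mu_2)$ follow the linear model with $A=I$.

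The rule returns $w=(1,-v)$, with $v$ placed in the selected block, and $b=1+v^T\hat\beta/\sqrt{2n}$. Its error rate is

$$
\frac12\Phi\left(\frac{t-1/2}{\sqrt2}\right)+\frac12\Phi\left(-\frac{t+1/2}{\sqrt2}\right),\qquad t=1+\frac{v^T(\hat\beta-\beta)}{\sqrt{2n}} .
$$

This function increases for $t>0$, with slope bounded away from zero on $[1,2]$. For large $C_0$, its values on the two events in Eq. (9) differ by more than $2\varepsilon$. The argument for Eq. (11) and the bound on $E\alpha^*$ in Proposition 2 now apply unchanged. ∎

## 3. SAMPLE SIZE RESULTS

We now translate the propositions into sample sizes. Let $n^*$ be the smallest integer such that the minimax failure probability is at most $\delta$ for all $n\ge n^*$. We assume that $\varepsilon$ and $\delta$ are below, and $P$ is above, suitable absolute constants.

**Table 1.** Orders of magnitude of $n^*$. Constants may depend on a parameter marked as fixed.

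| Target and model | Lower bound | Upper bound |
|---|---|---|
| AUC, $\mathcal U$ | $(P+\log\frac1\delta)/\varepsilon^2$ | the same |
| AUC, $\mathcal K_1$, fixed $\varepsilon$ | $\min\{P+\log\frac1\delta,\ \delta^{-2}\log^2\frac1\delta\}$ | the same |
| AUC, $\mathcal K_1$, fixed $\delta$ | $\min\{P^{2/3}\varepsilon^{-2},\ \varepsilon^{-6}\}$ | $\min\{P^{3/4}\varepsilon^{-2},\ \varepsilon^{-8}\}$ |
| Error rate, $\mathcal K_1$, fixed $\delta$ | $P^{2/3}\varepsilon^{-2}$ | $P^{3/4}\varepsilon^{-2}$ |

The upper bounds follow from Propositions 1, 3(a) and 4, since Proposition 3(a) also covers $\mathcal K_1$. The lower bounds follow from Propositions 2, 3(b) and 4, except for the additive terms in $\log(1/\delta)$.

Those terms already arise for the constant rule $w=\mathbf e_1$. Take $\Sigma=I$, $\mu_1=0$ and $\mu_2\in\{0,8\varepsilon\mathbf e_1\}$. The two AUC values differ by more than $2\varepsilon$, and the Kullback–Leibler divergence between the training distributions is $32r^2$. The Bretagnolle–Huber inequality gives a failure probability of at least $\frac14e^{-32r^2}$.

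***High Dimensionality: $P\ge n$.*** For $n^{-1/2}\le\varepsilon\le c$, Propositions 1 and 2 read

$$
c\,\psi\left(\frac1{\varepsilon^3\sqrt n}\right)\le\delta_n(\mathcal K_1,\varepsilon)\le C\,\psi\left(\frac1{\varepsilon^4\sqrt n}\right).
$$

At fixed accuracy, both sides are of order $(\log n)/\sqrt n$. The estimator of Eq. (5) is therefore optimal, including the logarithm, and it trains the classifier at most $\lceil\varepsilon^2\sqrt n\rceil$ times. With unknown covariance, the failure probability stays bounded away from zero throughout this regime.

***Arbitrary Dimensionality.*** The bounds also determine the higher moments of the estimation error. Fix $\eta>4$ and let $m=\min\{P,n\}\ge C$. If the failure probability in Definition 1 is replaced by $E|\hat A-\mathrm{AUC}|^\eta$, the minimax value on $\mathcal K_1$ is of order

$$
\left(\frac mn\right)^{\eta/2}\frac{\log m}{\sqrt m},\tag{12}
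$$

with constants depending only on $\eta$. The lower bound is Proposition 2 with $r=c\sqrt m$.

For the upper bound, consider the accuracies $\varepsilon_j=2^{-j}\ge n^{-1/2}$, $j\ge1$, and put $r_j=\varepsilon_j\sqrt n$. Let $I_j$ be the interval of radius $\varepsilon_j$ around the estimate of Proposition 1 if $r_j<2\sqrt P$, and around the plug-in estimate otherwise. With $I_0=[0,1]$, output a point of the last nonempty intersection $I_0\cap\dots\cap I_j$.

If $I_j$ is the first interval that misses the AUC, the error is at most $4\varepsilon_j$. If none misses, it is at most $4/\sqrt n$. The moment is therefore at most a constant times

$$
n^{-\eta/2}\Big(1+\sum_{r_j<2\sqrt m}r_j^{\eta-4}\,m^{3/2}\log m+\sum_jr_j^\eta e^{-r_j^2/8}\Big).
$$

The first sum is geometric and the second is bounded, which gives Eq. (12).

## 4. Conclusions

We studied whether the AUC of an arbitrary linear rule can be estimated from its training data under Gaussian classes. With unknown covariance, the worst-case rule requires a number of samples proportional to the dimension, and the plug-in estimator is optimal. With known covariance and bounded separation, the sample size can be independent of the dimension, and we found its exact order at fixed accuracy. The classification error admits no such guarantee.

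The hard rules are built from random codebooks. The lower bounds thus limit guarantees that cover all rules, and a particular rule may be much easier to evaluate.

One quantitative question remains open. For known covariance and fixed confidence, the best dimension-free sample size lies between $\varepsilon^{-6}$ and $\varepsilon^{-8}$. The same gap appears as $P^{2/3}$ against $P^{3/4}$ in Table 1, and our arguments do not close it.

## References

[1] M. Stone, Cross-validatory choice and assessment of statistical predictions, J. R. Stat. Soc. B 36 (1974).

[2] A. Zollanvari, U. Braga-Neto, E. R. Dougherty, Analytic study of performance of error estimators for linear discriminant analysis, IEEE Trans. Signal Process. 59 (2011).

[3] K. Rahnama Rad, W. Zhou, A. Maleki, Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions, AISTATS, 2020.

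[4] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger, Fantastic generalization measures are nowhere to be found, arXiv:2309.13658.

[5] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger, Which algorithms have tight generalization bounds?, arXiv:2410.01969.

[6] V. Feldman, S. Kale, V. Raman, K. Talwar, A. Tewari, A unified framework for probability estimation of data-dependent events, arXiv:2610.41244.

[7] V. Feldman, S. Kale, M. Majid, K. Talwar, Data-dependent probability estimation via sample amplification, arXiv:2611.28399.

[8] B. Axelrod, S. Garg, V. Sharan, G. Valiant, Sample amplification: increasing dataset size even when learning is impossible, arXiv:1904.12053.

[9] N. L. Oliveira, J. Lei, R. J. Tibshirani, Unbiased risk estimation in the normal means problem via coupled bootstrap techniques, Electron. J. Stat. 18 (2024).

[10] L. A. Dalton, E. R. Dougherty, Bayesian minimum mean-square error estimation for classification error, Part II, IEEE Trans. Signal Process. 59 (2011).

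[11] S. S. Hassan, H. Huttunen, J. Niemi, J. Tohka, Bayesian receiver operating characteristic metric for linear classifiers, Pattern Recognit. Lett. (2019), arXiv:1908.08771.

[12] S. Elder, Challenges in Bayesian adaptive data analysis, arXiv:1604.02492.

[13] Y. Polyanskiy, H. V. Poor, S. Verdú, Channel coding rate in the finite blocklength regime, IEEE Trans. Inf. Theory 56 (2010).

[14] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, 2001, Theorem II.13.
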